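# Planning Not to Remember: How Far Imaginary Teammates Can Be Compressed

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that cannot communicate can still execute a joint policy by imaginary play, in which each agent simulates all of its teammates. Karabag, Neary, and Topcu bound the resulting loss in terms of the policy's total correlation. Their bound does not depend on the size of the game, but the memory used by the simulation does. We determine how far this memory can be reduced. We consider finite Markov games with independent transitions and reach-avoid objectives, stationary joint policies, and agents that have a clock and never communicate.

Suppose that a policy has total correlation at most $c$ and succeeds with probability at least $v>0$ under full communication. If $c<\ln m$, then $m$ memory states per agent suffice to succeed with a positive probability that depends only on $m$, $c$, and $v$. If $c>\ln m$, this statement fails for some $v>0$. At total correlation $\ln(m+1)$, imaginary play can succeed with probability near one while every team with $m$ states per agent succeeds with probability near zero. As a consequence, the proxy used to synthesize minimum-dependency policies can grow linearly with the team size for every good policy, even when a perfect policy has one bit of total correlation. The constants in our positive results are very large.

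## 1 Introduction

Joint policies let each agent react to the states of its teammates. For periods when those states are unavailable, Karabag, Neary, and Topcu [1] propose *imaginary play*: each agent reacts to simulated teammates instead. For a policy with total correlation $C$, they prove
$$v^{img}\ge v^{full}-\sqrt{1-e^{-C}},\tag{1}$$
where $v^{full}$ and $v^{img}$ are the success probabilities under full communication and under imaginary play.

This guarantee is *size-free*: it involves neither the number of agents, nor their state spaces, nor the horizon. The execution is not size-free, since every agent stores a joint state of its teammates. The authors of [1] name abstraction of the joint space as a direction for future work. Their synthesis procedure already uses the most drastic abstraction, by replacing each agent's process with a memoryless one.

We ask how small an abstraction of the imaginary team can be if a size-free guarantee is to survive. We study stationary joint policies in games with independent transitions. Communication is absent from the start, and a clock is not counted as memory. Our contributions are as follows.

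*(1) Policy Execution with Few Memory States.* For $C\le c<\ln(k+1)$, we construct controllers with $k$ states whose squared Hellinger distances from imaginary play have a size-free bound, even after summing over all agents. With one more state, any positive $v^{full}$ yields a size-free positive success probability.

*(2) Matching Lower Bounds.* Checksum games show that both state counts are optimal. When $e^c$ is not an integer, exactly $\lceil e^c\rceil$ states are needed for a size-free positive guarantee at every positive $v^{full}$. In this worst-case sense, memory in bits equals total correlation in bits, up to rounding.

*(3) A Limit on Policy Synthesis.* We give games with $n+2$ agents that have a perfect policy with $C=\ln2$, but in which the proxy minimized in [1] is $\Omega(n)$ for every policy with constant success probability.

**Outline.** §2 and §3 cover related work and notation. §4 states the problem and introduces the checksum game. §5 constructs the controllers, §6 states the guarantees and lower bounds, and §7 turns to synthesis. Proofs are in the supplementary material.

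## 2 Related Work

The closest work is [1]. Later papers use total correlation for private communication [2] and extend it to restrictions on who may communicate [3]. In all three, each agent keeps an estimate of the entire joint state. By contrast, we ask how much of that estimate is needed.

Finite-state controllers are a standard representation of decentralized policies [4]. Approximate information states [5] and approximate influence-based abstraction [6] bound the loss caused by a given compression. The bounds in [6] grow quadratically with the horizon. Kutay, Eryilmaz, and Shroff [7] give memory lower bounds for single-agent POMDPs. Our work proves that a compression of a specified size exists, with error independent of the horizon, and that this size is optimal.

Sharan et al. [8] show that a window of length $I/\varepsilon$ predicts a process with average per-step KL error $\varepsilon$, where $I$ is the mutual information between past and future. Reach-avoid objectives can fail because of one step of one agent. We therefore need to control the error summed over steps and agents.

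Several of our tools are borrowed. The example uses the parity code of RAID storage [9]. Greedy selection of disjoint balls follows the construction of density nets [10]. Medians in a metric space go back to Nemirovsky and Yudin; see [11]. Lemma 4 and the last step of the proof of Theorem 1 are versions of standard arguments on Hellinger distance and contiguity [12, 13].

## 3 Preliminaries

Each of $N$ agents is a finite Markov decision process with a fixed initial state. Its next state depends only on its own state and action, and the agents' transitions are independent. A stationary joint policy maps joint states to distributions over joint actions. The team succeeds if it reaches a target set of joint states before an avoid set.

Let $P$ be the law of the joint state-action path $X=(X^1,\dots,X^N)$ under full communication, and let $P_i$ be the law of $X^i$. Imaginary play without any communication has law $Q=\prod_iP_i$, and the total correlation is $C=KL(P\|Q)$ [1]. Restricting paths to a finite horizon cannot increase $C$.

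Logarithms are natural. The Hellinger distance is the metric given by $\mathrm{He}^2(p,r)=1-\sum\sqrt{pr}$. It satisfies $2\,\mathrm{He}^2\le KL$, and total variation is at most $\sqrt2\,\mathrm{He}$. We write $\|\cdot\|$ for the mass of a measure and $\wedge$ for the pointwise minimum.

For a distribution $\lambda$ and a function $f\ge0$, let $\mathrm{med}_\lambda f$ be the least $u$ with $\lambda(f\le u)>1/2$. We use two properties.

- **(M1)** For any two functions, there is a point at which neither exceeds its median.
- **(M2)** If a measure $U$ satisfies $\|\lambda\wedge U\|\ge5/8$, then $(\mathrm{med}_\lambda f)^2\le9\sum_yU(y)f(y)^2$.

The second follows from Markov's inequality, since $5/8-1/9>1/2$.

## 4 Multiagent Planning and Memory

A *$k$-state controller* keeps a memory state in $\{1,\dots,k\}$. It chooses an action from the time, its local state, and its memory state. It updates its memory from these, the action, and the next local state. Both rules may be randomized. Imaginary play is such a controller, with one memory state for each joint state of the teammates.

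Let $v^{(k)}$ be the supremum of the success probability over teams of $k$-state controllers. Randomness, even if shared, does not increase $v^{(k)}$: we can draw it in advance and write the best outcome into the rules.

**Problem statement.** Let $\Phi_m(c,v)$ be the infimum of $v^{(m)}$ over all games that have a stationary joint policy with $C\le c$ and $v^{full}\ge v$. Imaginary play succeeds in these games with probability at least $e^{-(c+\ln2)/v}$, by data processing; see, e.g., [14, Proposition 6]. We ask for which $m$ we have $\Phi_m(c,v)>0$ for every $v>0$.

**An illustrative example.** Fix a finite abelian group $G$, a distribution $\xi$ on $G$, and $\varepsilon\in(0,1]$. The *checksum game* has $n$ carriers, a keeper, and an inspector. All local states record the time, and nothing changes after time $2n+3$. Actions not mentioned below have no effect.

1. At time 1, carrier $j$ holds an independent symbol $b_j\sim\xi$. The inspector holds, from then on, a random set $\mathcal W\subseteq G^n$ that contains each word independently with probability $\varepsilon$.
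2. At time 1, the keeper chooses $\chi\in G$, which it holds from time 2 on.
3. At time $2j+1$, the symbol of carrier $j$ is blank. The carrier chooses $b'_j\in G$, which it holds from the next time on.
4. At times $2,4,\dots,2n+2$, the carriers' symbols form a word $w$. The team fails if $w\in\mathcal W$ and $\sum_jw_j\ne\chi$.

The target is to reach time $2n+3$. The *checksum policy* sets $\chi=\sum_jb_j$, fills each blank so that the sum is $\chi$, and otherwise uses a fixed action. It is deterministic and stationary, and it gives $b'_j=b_j$. The agents' paths therefore encode $b_1,\dots,b_n,\chi,\mathcal W$, and $C$ equals the entropy $H(\chi)$.

The keeper's single symbol serves as memory for every carrier in turn, but total correlation counts it only once.

## 5 Decentralized Policy Execution with Few Memory States

The construction rests on the following intuition. When the agents are nearly independent, an agent's history is compatible with about an $e^{-C}$ share of its teammates' histories, or more. Two histories that end in the same local state and are compatible with the same teammate history have nearly the same future. There should thus be at most $e^C$ futures to tell apart. The difficulty is to keep repeated approximations from accumulating over time.

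Fix $k\ge1$, $c<\ln(k+1)$, a stationary policy with $C\le c$, and a finite horizon $T$. Choose $M\ge1$ such that $\theta=e^{-c-1/M}>1/(k+1)$, and put
$$\gamma=\frac{\theta-1/(k+1)}{3M},\qquad M'=e^{32c+2}.$$
The letter $K$ denotes constants that depend only on $k$ and $c$.

**One agent's view.** Fix agent $i$. A *step* $z$ is an action together with the next local state. A *history* $h$ is a sequence of steps with positive $P_i$-probability, and its *node* is its final time and local state. A complete history $x$ has prefixes $h_t$ and steps $z_t$. We write $y$ for a sequence of the teammates' steps, and $\omega$ for a complete such sequence, with prefixes $y_t$. Let $\nu=\prod_{j\ne i}P_j$.

Given a node and $y$, the next joint step has law $p_y(z)\,\kappa(y'\mid y,z)$, where $y'$ extends $y$. If $p_y(z)=0$, choose the distribution $\kappa(\cdot\mid y,z)$ arbitrarily. By stationarity, both factors depend on the agent's own history only through its node.

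A *belief* $\lambda$ is a distribution over $y$. Applying $\kappa$ along one step gives $\lambda\kappa_z$. Applying it along all remaining steps of $x$ gives a distribution $\lambda\kappa_x$ over $\omega$. These updates preserve the marginals at earlier times.

Under $P$ and given $h$, let $\mu_h$ be the law of $y$, let $p_h$ be the law of the next step, and let $F_h$ be the law of all remaining steps. We abbreviate $\mu_{h_0}\kappa_x$ to $\kappa_x$. Each $p_y$ and $p_h$ is an action distribution followed by the true transition, so the agent can execute it.

**Comparing futures.** At a node, let $J_y$ be the law of the joint future from $y$. Let $J_y^F$ be the law obtained when the agent's remaining steps are drawn from $F$ and the teammates respond through $\kappa$. Put $d(y,F)=\mathrm{He}(J_y,J_y^F)$. Since $\mathrm{He}(J_y^F,J_y^{F'})=\mathrm{He}(F,F')$,
$$|d(y,F)-d(y,F')|\le\mathrm{He}(F,F')\le d(y,F)+d(y,F').\tag{2}$$
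Let $D(\lambda,F)=\sum_y\lambda(y)d(y,F)^2$.

**Choosing representatives.** Call $h$ *broad* if every set with $\mu_h$-mass at least $1-\gamma$ has $\nu$-mass greater than $1/(k+1)$. Call a distribution $\Lambda$ over $\omega$ *flat* if $\sum(\Lambda-M'\nu)_+\le1/8$. Define
$$\rho(h)^2=D(\mu_h,F_h)+F_h(\mu_h\kappa_x\text{ is not flat}),\qquad \mathcal B_h=\{y:d(y,F_h)^2\le\rho(h)^2/\gamma\}.$$

At each node, scan the broad histories in order of increasing $\rho$. Put a history on the node's *list* if its ball is disjoint from the balls of those already listed. By Markov's inequality, $\mu_h(\mathcal B_h)\ge1-\gamma$. Each ball thus has $\nu$-mass greater than $1/(k+1)$, so the list has at most $k$ entries. By (2), every broad $h$ has an entry $g$ with
$$\rho(g)\le\rho(h),\qquad\mathrm{He}(F_g,F_h)\le2\rho(h)/\sqrt\gamma.\tag{3}$$

Let $\Pi(\lambda)$ be an entry $g$ that minimizes $\rho(g)+\mathrm{med}_\lambda d(\cdot,F_g)$. Among the laws $p_h$ of histories at the node, let $r_g$ be one that minimizes $\mathrm{med}_{y\sim\mu_g}\mathrm{He}(p_y,p_h)$. At nodes with an empty list, use arbitrary fixed rules.

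> **Algorithm 1: Execution with $k$ states.**
> The input is a belief $\lambda_0$, by default $\mu_{h_0}$ at time 0.
> 1. Set $g=\Pi(\lambda_0)$.
> 2. Take a step $z\sim r_g$.
> 3. At the new node, replace $g$ by $\Pi(\mu_g\kappa_z)$ and return to line 2.

**Keeping rare actions.** Medians can discard rare actions that the task needs. To retain them, we draw five independent *scripts* $\omega^1,\dots,\omega^5\sim\nu$ in advance. Suppose that a script moves from $y$ to $y'$ while the agent takes step $z$. Write $\nu'=\nu(\cdot\mid y)$ and $\kappa'=\kappa(\cdot\mid y,z)$. The script *survives* this step with probability
$$\sigma(y')=e^{-9\mathrm{He}^2(\nu',\kappa')}\min\{1,4\kappa'(y')/\nu'(y')\},$$
and otherwise it is dead from then on.

> **Algorithm 2: Execution with $k+1$ states.**
> 1. While all scripts are alive, use the one of the five laws $p_{y^a_t}$ whose median Hellinger distance to the five is least.
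> 2. When a script first dies, during step $z_t$, draw $\tilde y^a\sim\kappa(\cdot\mid y^a_t,z_t)$ independently for $a=1,\dots,5$.
> 3. From time $t+1$, run Algorithm 1 with $\lambda_0$ the empirical distribution of these five samples.

The *seed* consists of the scripts and the random numbers used for survival and sampling. Once it is fixed, line 1 needs a single memory state.

## 6 Performance Guarantees and Their Limits

**On the accuracy of the controllers.** In the lemmas, we feed an algorithm a path $x\sim P_i$, independent of the seed. We write $r_t$ for the step law that the algorithm would use after $h_t$, and put
$$\Delta_i=\sum_t\mathrm{He}^2(r_t,p_{h_t}),$$
summing over the times at which the algorithm runs. The first lemma shows that the whole team shares one error budget.

**Lemma 1.** *There are numbers $\beta_i$ with $\sum_i\beta_i\le KC$ such that, for agent $i$ and every stopping time $\tau$,*
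$$\Pr(\text{some }h_t\text{ is not broad})\le\beta_i,\qquad \mathbb E[\rho(h_\tau)^2;\tau<\infty]\le\beta_i.$$

The second shows that changing representatives does not make errors accumulate.

**Lemma 2.** *Start Algorithm 1 at a stopping time $\tau$, from a belief $\lambda_0$ determined by $h_\tau$. Then $\mathbb E\min(1,\Delta_i)\le K(\beta_i+\delta_0)$, where*
$$\delta_0=\mathbb E\big[(\mathrm{med}_{\lambda_0}d(\cdot,F_{h_\tau}))^2;\tau<\infty\big].$$

Call a run *$B$-fine* if $\Delta_i\le5B$ and $r_t(z_t)\ge p_{h_t}(z_t)/B$ for every $t$.

**Lemma 3.** *Algorithm 2 has the following properties.*

*(a) $\mathbb E\min(1,\Delta_i)\le K\beta_i$.*

*(b) For each $\delta>0$ there are $B=B(c,\delta)\ge4$ and sets $\mathcal Y_i$ of paths with $\sum_i(1-P_i(\mathcal Y_i))\le\delta$ such that, on each $x\in\mathcal Y_i$, the run is $B$-fine with probability at least $(4B)^{-90}$ over the seed.*

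**On the number of memory states.** Our main result locates the threshold.

**Theorem 1.** *Let $m\ge1$ and $c\ge0$.*

*(a) If $c<\ln m$, then $\Phi_m(c,v)>0$ for every $v\in(0,1]$.*

*(b) If $c>\ln m$, then $\Phi_m(c,v)=0$ for some $v>0$.*

One state fewer still reproduces imaginary play for almost all agents of a large team.

**Theorem 2.** *Let a stationary policy have $C\le c<\ln(k+1)$. For every horizon $T$, there are $k$-state controllers whose path laws $R_i$ up to time $T$ satisfy*
$$\sum_i\mathrm{He}^2(P_i,R_i)\le KC.$$
*Moreover, there is an absolute constant $K_0$ such that every stationary policy satisfies $v^{(1)}\ge v^{full}-K_0\sqrt C$.*

By Cauchy–Schwarz, these controllers can be coupled with imaginary play so that, in expectation, at most $\sqrt{2KCN}$ agents follow a different path. For small $C$, the last claim recovers the order of (1) with no imaginary teammates at all.

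At $C=\ln(k+1)$, the compression fails, and so does every other choice of $k$-state controllers.

**Theorem 3.** *Take the checksum game with $G=\mathbb Z_{k+1}$ and $\xi$ uniform. The checksum policy has $C=\ln(k+1)$, $v^{full}=1$, and $v^{img}\ge1-\varepsilon$. However,*
$$v^{(k)}\le\exp\Big(-\frac{\varepsilon n}{2k+2}\Big),$$
*and all $k$-state controllers satisfy $\sum_i\mathrm{He}^2(P_i,R_i)\ge n/(2k+2)$ at horizon $2n+3$.*

## 7 Consequences for Joint Policy Synthesis

The synthesis procedure of [1] appends an end action to the game and penalizes the proxy
$$\bar C=\sum_iH(\bar X^i)-H(X).$$
Here $\bar X^i$ follows the stationary local policy with the same occupancy measures as $X^i$. The proxy therefore measures distance from memoryless execution, and it inherits the limits of such execution.

**Corollary 1.** *In the game of Theorem 3 with $k=1$, every joint policy satisfies*
$$\bar C\ge \tfrac14\,\varepsilon n\,v^{full}-\ln2.$$

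The checksum policy has one bit of total correlation and loses at most $\varepsilon$ without communication. Yet for fixed $\varepsilon$, every policy with bounded proxy has $v^{full}=O(1/n)$. Solving the synthesis problem to global optimality cannot close this gap.

## 8 Conclusions

For stationary policies, independent transitions, and agents with a clock but no communication, total correlation determines how far an imaginary team can be compressed. The threshold for $m$ states is $\ln m$.

Our positive results are existence results. The constants that we obtain are at least doubly exponential in $c$ and deteriorate near the threshold, and we do not compute the lists efficiently. We leave open practical constants, the boundary case $c=\ln m$ of Theorem 1 for $m\ge2$, and the memory needed under intermittent communication.

---

# Supplementary Material

## A Auxiliary inequalities

For distributions $p,r$, an event $A$, and $B>e$,
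$$p(A)\le2r(A)+4\mathrm{He}^2(p,r),\qquad p\big(r/p\notin[1/B,B]\big)\le\frac{KL(p\|r)}{\ln B-1}.\tag{4}$$
The first follows from $p\le2r+2(\sqrt p-\sqrt r)^2$. For the second, $KL(p\|r)\ge\mathbb E_p[u-1-\ln u]$ with $u=r/p$. The integrand is nonnegative, and it is at least $\ln B-1$ outside $[1/B,B]$.

**Lemma 4.** *Let laws $\mathsf P,\mathsf R$ on sequences of length $T$ have step kernels $p_t,r_t$. Put $\delta_t=\mathrm{He}^2(p_t,r_t)$ and $\Delta=\sum_t\delta_t$. Then*
$$\tfrac1{10}\mathbb E_{\mathsf P}\min(1,\Delta)\le\mathrm{He}^2(\mathsf P,\mathsf R)\le13\,\mathbb E_{\mathsf P}\min(1,\Delta).$$

*Proof.* Work under $\mathsf P$, and let $Z_t=\sqrt{\mathsf R/\mathsf P}$ on the first $t$ steps. Then $Z_{t+1}=Z_tu_t$ with $u_t=\sqrt{r_t/p_t}$. Given the past, $\mathbb Eu_t=1-\delta_t$ and $\mathbb E(1-u_t)^2\le2\delta_t$. Hence
$$\mathrm{He}^2(\mathsf P,\mathsf R)=1-\mathbb EZ_T=\mathbb E\sum_tZ_t\delta_t.$$

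Let $A$ be the event that $Z_t$ drops below $1/2$. Then $\mathsf R(A)\le\mathsf P(A)/4$, so (4) gives $\mathsf P(A)\le8\mathrm{He}^2(\mathsf P,\mathsf R)$. Outside $A$, we have $\Delta\le2\sum_tZ_t\delta_t$. This proves the lower bound.

Let $\psi(z)=4/(1+z)-2$. For $z\ge0$, we have $|\psi(z)|\le2$ and $\psi(z)\ge1-z$. Also,
$$\psi(zu)-\psi(z)=\frac{4z(1-u)}{(1+z)^2}+\frac{4z^2(1-u)^2}{(1+z)^2(1+zu)}.$$
The conditional drift of $\psi(Z_t)$ is therefore at most $9\delta_t$. Stop just before the step that would take $\sum\delta_t$ above 1. This gives $\mathbb E\psi(Z_T)\le9\,\mathbb E\min(1,\Delta)+4\mathsf P(\Delta>1)$, which proves the upper bound. ∎

For a measure $\lambda$ over $y_t$, define
$$S_t(x,\omega)=\sum_{u=t}^{T-1}\mathrm{He}^2(p_{y_u},p_{h_u}),\qquad e(\lambda,x)=\sum_\omega(\lambda\kappa_x)(\omega)\min(1,S_t(x,\omega)).$$
Applying Lemma 4 to $J_y^{F_h}$ and $J_y$ and summing over $y$ gives
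$$\tfrac1{10}\mathbb E[e(\lambda,x)\mid h]\le D(\lambda,F_h)\le13\,\mathbb E[e(\lambda,x)\mid h].\tag{5}$$
Since $S_t$ is nonincreasing in $t$, advancing $\lambda$ along $x$ cannot increase $e(\lambda,x)$.

## B Proofs of the lemmas

### Proof of Lemma 1

Let $\eta_i=\mathbb E_P\sum_tKL(p_{y_t}\|p_{h_t})$. Expand $C=\sum_iH(X^i)-H(X)$ by the chain rule. Given the joint history, the entropy of a joint step is at most the sum of the entropies of its components. Hence
$$\sum_i\eta_i\le C.\tag{6}$$

For any finite random variable $V$, subadditivity of entropy given $V$ yields
$$\sum_iI(V;X^i)\le C+I(V;X).\tag{7}$$
For $f(X)\in[0,1]$, let $V$ be Bernoulli with parameter $1/4+f/2$. Pinsker's inequality gives $I(V;X^i)\ge\frac12\mathrm{Var}\,\mathbb E[f\mid X^i]$. Bounding KL by the chi-squared divergence gives $I(V;X)\le\frac43\mathrm{Var}f$. Thus
$$\sum_i\mathrm{Var}\,\mathbb E[f\mid X^i]\le2C+3\,\mathrm{Var}f.\tag{8}$$

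*Broadness.* Let $L=Q(X)/P(X)$ and $f_1=\min(L,M)/M$. Since $(\ln(L/M))_+\le L/M$ and $\mathbb EL\le1$, Jensen's inequality gives $M\,\mathbb Ef_1\ge e^{-C-1/M}\ge\theta$. Also $|f_1-1/M|\le2|\sqrt L-1|$, so $\mathrm{Var}f_1\le8\mathrm{He}^2(P,Q)\le4C$.

If $\mu_h(A)\ge1-\gamma$, then $Q(h)=P(h)$ implies
$$\nu(A)=Q(A\mid h)\ge\mathbb E[L\mathbf 1_A\mid h]\ge M(\mathbb E[f_1\mid h]-\gamma).$$
Since $\theta-2M\gamma>1/(k+1)$, the history $h$ is broad whenever $\mathbb E[f_1\mid h]\ge\mathbb Ef_1-\gamma$. Let $\beta_i'$ be the probability that some $h_t$ is not broad. Kolmogorov's maximal inequality and (8) give $\sum_i\beta_i'\le14C/\gamma^2$.

*Flatness.* Let $f_2=\mathbf 1[L<1/M']$. By (4), $\mathbb Ef_2\le\min(C,1/32)$. Let $\beta_i''=\Pr(\mathbb E[f_2\mid X^i]>1/16)$. Chebyshev's inequality and (8) give $\sum_i\beta_i''\le KC$. Since $\mu_x/\nu=1/L$, we have $\sum(\mu_x-M'\nu)_+\le\mathbb E[f_2\mid x]$.

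On $\{\tau<\infty\}$, Bayes' rule gives
$$\mu_x(\omega)=(\mu_{h_\tau}\kappa_x)(\omega)\prod_{t\ge\tau}\frac{p_{y_t}(z_t)}{p_{h_t}(z_t)}.\tag{9}$$
Therefore $\mathbb E[KL(\mu_x\|\mu_{h_\tau}\kappa_x);\tau<\infty]\le\eta_i$. By the inequalities of Pinsker and Markov, these two laws are more than $1/16$ apart in total variation with probability at most $128\eta_i$. So $\mu_{h_\tau}\kappa_x$ fails to be flat with probability at most $\beta_i''+128\eta_i$.

Finally, $\mathrm{He}^2\le KL$ and the chain rule give $\mathbb E[D(\mu_{h_\tau},F_{h_\tau});\tau<\infty]\le\eta_i$. Take $\beta_i=129\eta_i+\beta_i'+\beta_i''$. ∎

### Proof of Lemma 2

Let $h$ be broad and let $g=\Pi(\lambda)$ at its node. Compare $g$ with the entry supplied by (3). Using (2), we obtain
$$\rho(g)+\mathrm{med}_\lambda d(\cdot,F_g)\le(1+2/\sqrt\gamma)\rho(h)+\mathrm{med}_\lambda d(\cdot,F_h).$$
By (M1) and (2), $\mathrm{He}(F_g,F_h)$ is at most the sum of the two medians. Hence
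$$\rho(g)^2+\mathrm{He}^2(F_g,F_h)\le K\big(\rho(h)^2+(\mathrm{med}_\lambda d(\cdot,F_h))^2\big).\tag{10}$$
Using (10) at every step would lose a factor $K^T$. We use it only at a bounded number of times.

*Anchors.* Let $g_t$ be the entry held at time $t$, and let $\tau^*$ be the first time at which $h_t$ is not broad. We select *anchor times* $\tau_1<\tau_2<\cdots$ in $[\tau,\tau^*)$ and put $\Lambda_j=\mu_{g_{\tau_j}}\kappa_x$. Let $U_t^-$ be the sum of the time-$t$ marginals of the $\Lambda_j$ with $\tau_j<t$. Time $t$ is an anchor time if
$$\|\mu_{g_t}\wedge U_t^-\|<3/4.$$
The measure $U_t^-$ depends only on $h_t$, so the anchor times are stopping times. Let $U_t$ also include the anchor at time $t$, if there is one. Then $\|\mu_{g_t}\wedge U_t\|\ge3/4$ throughout $[\tau,\tau^*)$.

*There are few flat anchors.* The definition of an anchor time gives $\sum_\omega(\Lambda_j-\sum_{l<j}\Lambda_l)_+\ge1/4$, since this already holds for the marginals at time $\tau_j$. Put $V_j=M'\nu\wedge\max_{l\le j}\Lambda_l$ and $V_0=0$. Pointwise,
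$$V_j-V_{j-1}\ge\Big(\Lambda_j-\sum_{l<j}\Lambda_l\Big)_+-(\Lambda_j-M'\nu)_+.$$
Each flat anchor thus increases $\|V_j\|$ by at least $1/8$, while $\|V_j\|\le M'$. So there are fewer than $n_0=\lfloor8M'\rfloor+1$ flat anchors.

*Each anchor is accurate.* Let $e_j=e(\mu_{g_{\tau_j}},x)$, and let $\iota_j$ indicate that $\Lambda_j$ is not flat. Both are zero if anchor $j$ does not exist. On $\{\tau_j=t\}$, write $h=h_t$ and $g=g_t$. By (5), (2), and (4),
$$\mathbb E[e_j+\iota_j\mid h]\le24\big(\rho(g)^2+\mathrm{He}^2(F_g,F_h)\big).$$

We bound the right side by (10). For $j=1$, we have $t=\tau$ and $\lambda=\lambda_0$. For $j>1$, we have $\lambda=\mu_{g_{t-1}}\kappa_{z_{t-1}}$. Applying a common kernel cannot reduce overlap, so $\|\lambda\wedge U_t^-\|\ge3/4$. Then (M2) and (5) give
$$(\mathrm{med}_\lambda d(\cdot,F_h))^2\le9D(U_t^-,F_h)\le117\,\mathbb E\Big[\sum_{l<j}e_l\,\Big|\,h\Big].$$
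Taking expectations and using Lemma 1,
$$\mathbb E(e_j+\iota_j)\le K\Big(\beta_i+\delta_0+\sum_{l<j}\mathbb Ee_l\Big).$$
Since $n_0$ depends only on $c$, induction yields
$$\sum_{j\le n_0}\mathbb E(e_j+\iota_j)\le K(\beta_i+\delta_0).\tag{11}$$

*The anchors control every step.* Fix $x$ such that $\tau^*=\infty$, $\iota_1=\dots=\iota_{n_0}=0$, and $\sum_{j\le n_0}e_j\le1/8$. There are then fewer than $n_0$ anchors in total.

Remove from each $\Lambda_j$ the paths with $S_{\tau_j}>1$. This removes total mass at most $1/8$. Let $U_t'$ be what remains of $U_t$, so that $\|\mu_{g_t}\wedge U_t'\|\ge5/8$. The definition of $r_g$, together with (M1) and (M2), gives
$$\mathrm{He}^2(r_{g_t},p_{h_t})\le4\big(\mathrm{med}_{y\sim\mu_{g_t}}\mathrm{He}(p_y,p_{h_t})\big)^2\le36\sum_yU_t'(y)\,\mathrm{He}^2(p_y,p_{h_t}).$$
Summing over $t$ yields $\Delta_i\le36\sum_je_j$. Consequently, for every $x$,
$$\min(1,\Delta_i)\le\mathbf 1[\tau^*<\infty]+\sum_{j\le n_0}(\iota_j+36e_j).$$
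Lemma 1 and (11) complete the proof. ∎

### Proof of Lemma 3

The survival rule satisfies
$$\sum_{\kappa'>0}\frac{(\nu'\sigma)^2}{\kappa'}\le1,\qquad\sum_{\nu'\kappa'>0}\sqrt{\nu'\kappa'}\,\sigma^{-1/17}\le1.\tag{12}$$
To see this, let $s=\mathrm{He}^2(\nu',\kappa')$ and $w=\nu'\wedge4\kappa'$. Then
$$\sum\frac{w^2}{\kappa'}\le1+\sum\frac{(w-\kappa')^2}{\kappa'}\le1+9\sum(\sqrt{\nu'}-\sqrt{\kappa'})^2=1+18s\le e^{18s},$$
which proves the first inequality. For the second, apply $u^{2/17}\le1+2u/17$ with $u=\sqrt{\nu'/(4\kappa')}$ on the set $\{\nu'>4\kappa'\}$. This set has $\nu'$-mass at most $8s$, by (4). The sum is therefore at most $e^{9s/17}(1-s+8s/17)\le1$.

**(a)** Fix $x$. For the analysis, follow each script until its own death, so that the five scripts are independent. The law of a script up to time $t$, restricted to its being alive, has a density $W_t$ with respect to the time-$t$ marginal of $\kappa_x$. By (12), $W_t^2$ is a $\kappa_x$-supermartingale with $W_0=1$.

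Let $S^a$ be the sum of $\mathrm{He}^2(p_{y_t^a},p_{h_t})$ over the times at which script $a$ is alive. Optional stopping and Cauchy–Schwarz give $\Pr(S^a>u)^2\le\kappa_x(S_0>u)$. For $a\ne b$, it follows that
$$\mathbb E\min(1,S^a,S^b)=\int_0^1\Pr(S^a>u)^2\,du\le e_0(x):=e(\mu_{h_0},x).$$
By (5) and Lemma 1, $\mathbb Ee_0\le10\beta_i$.

*Error in line 1.* Let $u$ be the median of the five distances $\mathrm{He}(p_{y_t^a},p_{h_t})$. Three of the laws are pairwise within $2u$, so the selected law has median distance at most $2u$ to the five. By (M1),
$$\mathrm{He}^2(r_t,p_{h_t})\le9u^2\le9\sum_{a<b}\min\big\{\mathrm{He}^2(p_{y_t^a},p_{h_t}),\mathrm{He}^2(p_{y_t^b},p_{h_t})\big\}.$$
The error accumulated in line 1, truncated at 1, thus has expectation at most $90\,\mathbb Ee_0$.

*Error after the handover.* Suppose that a given script dies during step $z_t$, and put $d_a=d(\tilde y^a,F_{h_{t+1}})$. At least two of the other four scripts have $d_a$ at or above the median. The squared median is thus at most $\sum d_ad_b$, summed over the six pairs of those four.

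By Cauchy–Schwarz and (5),
$$\big(\mathbb E[d_a\mathbf 1[a\text{ is alive at }t]\mid x]\big)^2\le\mathbb E_{\kappa_x}d(y_{t+1},F_{h_{t+1}})^2\le13\,\mathbb E[e_0\mid h_{t+1}].$$
Let $q_t$ be the probability, given $x$, that a given script dies during step $z_t$. It depends only on $h_{t+1}$, and $\sum_tq_t\le1$. By independence of the scripts, the average of $\delta_0$ over seeds is at most
$$5\cdot6\cdot13\;\mathbb E\sum_tq_t\,\mathbb E[e_0\mid h_{t+1}]\le390\,\mathbb Ee_0.$$
For each fixed seed, the handover is a stopping time and $\lambda_0$ is determined by the history. Applying Lemma 2 and averaging over seeds proves (a).

**(b)** Let $E_i$ be the set of pairs $(x,\omega)$ in the support of $P$ such that
$$L\ge1/B,\qquad\mu_x(\omega)\le B\kappa_x(\omega),\qquad S_0\le B,\qquad p_{y_t}(z_t)\ge p_{h_t}(z_t)/B\ \text{ for all }t.$$
Let $\mathcal Y_i=\{x:\mu_x(E_i)\ge1/2\}$. By (4), (9), and Markov's inequality, each of the last three conditions fails with $P$-probability at most $\eta_i/(\ln B-1)$.

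The indicator $V=\mathbf 1[L<1/B]$ has mean at most $\delta_B=c/(\ln B-1)$. Take $B$ large enough that $\delta_B<1/4$. Writing $\mathrm{kl}$ for the binary KL divergence,
$$I(V;X^i)\ge\Pr\big(\mathbb E[V\mid X^i]>1/4\big)\,\mathrm{kl}(1/4\,\|\,\delta_B).$$
Together with (6) and (7), these bounds give
$$\sum_i(1-P_i(\mathcal Y_i))\le12\delta_B+\frac{c+\ln2}{\mathrm{kl}(1/4\,\|\,\delta_B)}.$$
The right side is at most $\delta$ for large $B$.

Fix $x\in\mathcal Y_i$. The first two conditions imply $(\nu\wedge\kappa_x)(E_i)\ge1/(2B)$. Let $\Sigma(\omega)$ be the probability that script $\omega$ survives to time $T$. Iterating (12) gives $\sum\sqrt{\nu\kappa_x}\,\Sigma^{-1/17}\le1$, so
$$(\nu\wedge\kappa_x)\big(\Sigma<(4B)^{-17}\big)\le1/(4B).$$
A script therefore lies in $E_i$ and survives with probability at least $(4B)^{-18}$. If all five do, every $r_t$ is one of their step laws. The last two conditions then make the run $B$-fine. ∎

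## C Proofs of the theorems

### Proof of Theorem 1

**(a)** Put $k=m-1\ge1$. All constants below depend only on $k$, $c$, and $v$. Choose $T$ so that the event $A$ of success by time $T$ has $P(A)\ge v/2$. Give the agents independent seeds, and let $R$ be the product law that Algorithm 2 induces for those seeds. Apply Lemma 3(b) with $\delta=v/8$.

*All runs are fine with constant probability.* Let $u_i(x)$ be the probability that agent $i$'s run on $x$ is not $B$-fine. By (4), a step has $r_t(z_t)<p_{h_t}(z_t)/4$ with conditional probability at most $8\mathrm{He}^2(r_t,p_{h_t})$. Sum this bound for as long as the accumulated error is at most 1, and add $\Pr(\Delta_i>1)$. This gives $\mathbb Eu_i\le9\,\mathbb E\min(1,\Delta_i)$, and hence $\sum_i\mathbb Eu_i\le K$.

Let $A'$ be the part of $A$ on which $X^i\in\mathcal Y_i$ for all $i$ and $\sum_iu_i(X^i)\le8K/v$. Then $P(A')\ge v/4$. By the second inequality in (4), $Q(A')\ge c_1$ for a constant $c_1>0$. On $A'$, we have $1-u_i\ge(4B)^{-90}$, so
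$$\prod_i(1-u_i)\ge\exp\Big(-(4B)^{90}\sum_iu_i\Big)\ge c_2>0.$$

Now draw $X\sim Q$ independently of the seeds. With probability at least $c_1c_2$, the event $A$ occurs and all runs are $B$-fine. In that case $\sum_i\Delta_i\le5B\sum_i\min(1,\Delta_i)$, and the latter sum has expectation at most $K$. By Markov's inequality, there is a constant $B'$ such that
$$\mathcal G=A\cap\{\text{all runs are }B\text{-fine}\}\cap\Big\{\sum_i\Delta_i\le B'\Big\}$$
has probability at least $c_1c_2/2$.

*Change of measure.* For $u\ge0$,
$$u^{-1}\mathbf 1[u\ge B^{-1/2}]\le2-u+\sqrt B(1-u)^2,$$
where the left side is zero when the indicator is. Take $u=\sqrt{r_t(z_t)/p_{h_t}(z_t)}$. The right side then has conditional mean at most $1+3\sqrt B\,\mathrm{He}^2(r_t,p_{h_t})$. Multiplying over steps, and over the independent agents, gives
$$\mathbb E\Big[\sqrt{Q/R}\;e^{-3\sqrt B\sum_i\Delta_i}\,\mathbf 1_{\mathcal G}\Big]\le1.$$
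By Hölder's inequality,
$$\Pr(\mathcal G)^3\le\big(\mathbb E[\sqrt{Q/R}\,\mathbf 1_{\mathcal G}]\big)^2\,\mathbb E[(R/Q)\mathbf 1_{\mathcal G}]\le e^{6\sqrt BB'}\,\mathbb E_{\text{seeds}}R(A).$$
Some choice of seeds therefore gives $m$-state controllers that succeed with probability at least $(c_1c_2/2)^3e^{-6\sqrt BB'}$.

**(b)** Choose $\alpha\in(0,1/2]$ whose binary entropy is at most $c-\ln m$. Take the checksum game with $G=\mathbb Z_m\times\mathbb Z_2$ and $\varepsilon=1$. Let $\xi$ give mass $\alpha/n$ to the rare symbol $(0,1)$ and spread the rest uniformly over $\mathbb Z_m\times\{0\}$. Restrict the target to states in which the second coordinate of $\chi$ is 1.

The checksum policy succeeds exactly when the number of rare symbols is odd. This has probability between $\alpha/2$ and $\alpha$. Hence $v^{full}\ge\alpha/2$ and $C=H(\chi)\le c$.

Consider deterministic $m$-state controllers. Each $b'_j$ is a function of $b_j$ with at most $m$ values, because it is chosen in the blank state. Success requires that a rare symbol occurs and that every symbol is restored correctly. Suppose that $\ell$ carriers restore the rare symbol correctly. Each of them errs on some ordinary symbol, and hence with probability at least $1/(2m)$. The success probability is at most
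$$\ell\,\frac\alpha n\Big(1-\frac1{2m}\Big)^{\ell-1}\le\frac{2m\alpha}n.$$
Letting $n\to\infty$ gives $\Phi_m(c,\alpha/2)=0$. ∎

### Proof of Theorem 2

Run Algorithm 1 from time 0. Since $\mu_{h_0}$ is a point mass, $\delta_0\le\rho(h_0)^2\le\beta_i$. Lemmas 4, 2, and 1 give the first claim.

For the second, take $k=1$ and $c=1/2<\ln2$. Squared Hellinger distance is subadditive over products, so $\prod_iR_i$ is within $\sqrt{2KC}$ of $Q$ in total variation. By Pinsker's inequality, $Q$ is within $\sqrt{C/2}$ of $P$. Apply this to the event of success by time $T$, and let $T\to\infty$. If $C>1/2$, the claim is trivial for $K_0\ge\sqrt2$. ∎

### Proof of Theorem 3

The checksum is uniform, so $C=\ln(k+1)$. Under full communication, the sum always equals $\chi$, so $v^{full}=1$. Under $Q$, each carrier follows its marginal law, in which $b'_j=b_j$. The word never changes and is independent of $\mathcal W$. Hence $v^{img}\ge1-\varepsilon$.

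Under deterministic $k$-state controllers, $b'_j$ is a function of $b_j$ with at most $k$ values. The carriers thus err independently, each with probability at least $1/(k+1)$.

If $\ell$ carriers err, then $\ell+1$ distinct words are checked. Successive ones differ in exactly one coordinate and so have different sums. At least $\ell/2$ of them therefore have a sum other than $\chi$. Since the words and $\chi$ are independent of $\mathcal W$, the success probability is at most
$$\mathbb E(1-\varepsilon)^{\ell/2}\le\mathbb E(1-\varepsilon/2)^{\ell}\le\Big(1-\frac\varepsilon{2k+2}\Big)^n\le e^{-\varepsilon n/(2k+2)}.$$

Randomized controllers are mixtures of deterministic ones, so they also err with probability at least $1/(k+1)$. Errors have probability zero under $P_j$. For each carrier, Cauchy–Schwarz gives
$$\mathrm{He}^2(P_j,R_j)\ge1-\sqrt{1-\tfrac1{k+1}}\ge\frac1{2k+2}.$$
Summing over the carriers proves the last claim. ∎

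### Proof of Corollary 1

Let $\bar R_i$ be the law of $\bar X^i$, and let $\bar R=\prod_i\bar R_i$. The expectation of $-\ln\bar R_i$ depends only on the occupancy measures, so $H(\bar X^i)=-\mathbb E_P\ln\bar R_i(X^i)$. Hence $\bar C=KL(P\|\bar R)$.

Under $\bar R$, taking the end action before the target is reached results in failure. Replacing that action by an ordinary one gives a team of one-state controllers whose success probability is at least as large. By Theorem 3, $\bar R$ succeeds with probability at most $e^{-\varepsilon n/4}$. Data processing on the success event gives $\bar C\ge v^{full}\varepsilon n/4-\ln2$. ∎
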